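\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.6cm,right=2.6cm,top=2.7cm,bottom=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\mR}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\overline w}

\title[KdV with controls small in a critical norm]{Lack of small-time local controllability of the Korteweg--de Vries equation at critical lengths using right Neumann controls small in a scaling-critical norm}
\author{Claude}
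\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Korteweg--de Vries (KdV) equation on $(0,L)$ with zero Dirichlet conditions and a square integrable Neumann control at the right endpoint. For every critical length which is not a multiple of $2\pi$, we prove that local null controllability fails in small time even when the controls are required to be small only in the Besov space $B^{-1/2}_{2,\infty}$. This covers controls small in $H^{-1/2}$ or in $L^1$, and $-1/2$ is the exponent given by the scaling of the equation. The obstruction was known for controls small in $H^{1/2}$ or $H^{7/6}$, depending on the length (Nguyen), and for controls small in $L^2$ (Zhuo and Liu, who also settled the multiples of $2\pi$). The main ingredient is an estimate of the flow generated by the solution. That estimate is false for controls small in $H^s$ with $s<-1/2$.
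\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We study the small-time local controllability of the Korteweg--de Vries (KdV) system
\begin{equation}\label{sys}
\left\{\begin{array}{cl}
y_t+y_x+y_{xxx}+yy_x=0 & \mbox{ in } (0,T)\times(0,L),\\[4pt]
y(\cdot,0)=y(\cdot,L)=0,\quad y_x(\cdot,L)=u & \mbox{ in } (0,T),\\[4pt]
y(0,\cdot)=y_0 & \mbox{ in } (0,L),
\end{array}\right.
\end{equation}
with a real initial datum $y_0\in L^2(0,L)$ and a real control $u\in L^2(0,T)$. The results of Bona, Sun, and Zhang \cite{BSZ03}, together with the bound $\|y(t,\cdot)\|_{L^2}^2\le\|y_0\|_{L^2}^2+\|u\|_{L^2}^2$, give a unique solution in
\[
X_T=C\big([0,T];L^2(0,L)\big)\cap L^2\big((0,T);H^1(0,L)\big).
\]
It depends continuously on $(y_0,u)$. It belongs to $C^\infty([0,T]\times[0,L])$ if $y_0\in C_c^\infty(0,L)$ and $u\in C_c^\infty(0,T)$.

Rosier \cite{Ros97} showed that the linearization of \eqref{sys} at $0$ is controllable exactly when $L$ lies outside the set of critical lengths
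\[
\cN=\Big\{2\pi\sqrt{(k^2+kl+l^2)/3};\ k,l\in\N_*\Big\},
\]
and that \eqref{sys} is then locally controllable in every time. For $L\in\cN\setminus2\pi\N_*$, Cerpa \cite{Cer07} and Cerpa and Cr\'epeau \cite{CC09} obtained local controllability in large time by the power series method of Coron and Cr\'epeau \cite{CC04}.

The first obstruction in small time is due to Coron, Koenig, and Nguyen \cite{CKN24}. It concerns the lengths with $2k+l\notin3\N_*$, and their main theorem is stated for controls small in $H^1$. They asked how far the exponent can be lowered \cite[Open problem 1.3]{CKN24}. Niu and Xiang \cite{NX25} considered the lengths with $2k+l\in3\N_*$, $k\ne l$, and controls small in $H^{4/3}$. Nguyen \cite[Theorems 1.1 and 1.2]{Ngu25} reached $H^{1/2}$ in the first case and $H^{7/6}$ in the second.

To our knowledge, the best results so far are those of Zhuo and Liu \cite{ZL26}. They proved the obstruction for controls small in $L^2$ whenever the unreachable space of the linearized system has dimension at least two. They also proved that, if $L\in2\pi\N_*$, no nonzero nonnegative datum in $C_c^\infty(0,L)$ can be steered to $0$, whatever the time and the control. As they explain, this contradicts the main statement of \cite{CC04}. The choice of a norm for the control therefore matters only for
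\begin{equation}\label{L}
L\in\cN\setminus2\pi\N_*.
\end{equation}
We assume \eqref{L} throughout. In particular $L\ge2\pi\sqrt{7/3}>9$.

\subsection{Statement of the main results and ideas of the proof}

We extend controls by $0$ outside $(0,T)$, write $\hat u(z)=\int_\mR e^{-izt}u(t)\,dt$, and set
\[
\|u\|_*=\sup_{R\ge1}\Big(\frac1R\int_{-R}^R|\hat u(z)|^2\,dz\Big)^{1/2}.
\]
This is an equivalent norm of $B^{-1/2}_{2,\infty}(\mR)$. With an absolute constant $C$, one has
\begin{equation}\label{norms}
\|u\|_*\le C\min\big\{\|u\|_{H^{-1/2}(\mR)},\ \|u\|_{L^1(0,T)},\ T^{1/2}\|u\|_{L^2(0,T)}\big\}.
\end{equation}

Fix integers $k>l\ge1$ which represent $L$. The numbers
\[
\eta_1=-\frac{2\pi i}{3L}(2k+l),\qquad\eta_2=\eta_1+\frac{2\pi i}Lk,\qquad\eta_3=\eta_2+\frac{2\pi i}Ll
\]
are the roots of $\eta^3+\eta=ip$, where $p=(2\pi/3L)^3(2k+l)(k-l)(k+2l)>0$. Define
\begin{equation}\label{def-Psi}
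\varphi(x)=\sum_{j=1}^3\frac{e^{\eta_jx}}{3\eta_j^2+1}\quad\mbox{ and }\quad\Psi(t,x)=\Re\big((1+i)e^{-ipt}\varphi(x)\big).
\end{equation}
We have $\varphi(0)=\varphi'(0)=0$, $\varphi''(0)=1$, and $\varphi(\cdot+L)=e^{-2\pi i(2k+l)/3}\varphi$. Hence
\begin{equation}\label{Psi}
\Psi_t+\Psi_x+\Psi_{xxx}=0,\qquad\Psi=\Psi_x=0\ \mbox{ for }x\in\{0,L\}.
\end{equation}
The functions $h_0=\Psi_{xx}(\cdot,0)$ and $h_L=\Psi_{xx}(\cdot,L)$ satisfy $h_0(0)=1$ and
\begin{equation}\label{h}
\left\{\begin{array}{ll}
h_0(0)-h_L(0)=(3\pm\sqrt3)/2>0&\mbox{ if }2k+l\notin3\N_*,\\[4pt]
h_0\equiv h_L\ \mbox{ and }\ h_L'(0)=p>0&\mbox{ if }2k+l\in3\N_*.
\end{array}\right.
\end{equation}

The linearized system conserves $\int_0^Ly\Psi\,dx$. Our main result says that, for \eqref{sys}, this quantity cannot decrease, up to an error which is quadratic in the two end states and does not involve the control.

\begin{theorem}\label{thm}
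Let $L\in\cN\setminus2\pi\N_*$ and let $\Psi$ be given by \eqref{def-Psi}. There exist $T_0,\eps_0,C>0$ with the following property. If $0<T\le T_0$, $y_0\in L^2(0,L)$, $u\in L^2(0,T)$, and
\[
\|y_0\|_{L^2(0,L)}+\|u\|_*<\eps_0,
\]
then the solution $y\in X_T$ of \eqref{sys} satisfies
\begin{equation}\label{drift}
\int_0^Ly(T,x)\Psi(T,x)\,dx\ge\int_0^Ly_0(x)\Psi(0,x)\,dx-C\Big(\|y_0\|^2_{L^2(0,L)}+\|y(T,\cdot)\|^2_{L^2(0,L)}\Big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $L\in\cN\setminus2\pi\N_*$ and set $\Phi=\Psi(0,\cdot)\in C^\infty([0,L])\cap H^1_0(0,L)$. There exist $T_0,\eps_1,c>0$ such that, for $0<T\le T_0$, $0<\eps<\eps_1$, and $u\in L^2(0,T)$ with
\[
\min\big\{\|u\|_*,\ \|u\|_{H^{-1/2}(\mR)},\ \|u\|_{L^1(0,T)},\ T^{1/2}\|u\|_{L^2(0,T)}\big\}<\eps_1,
\]
the solution of \eqref{sys} with $y_0=\eps\Phi$ satisfies $\|y(T,\cdot)\|_{L^2(0,L)}\ge c\,\eps$. In particular $y(T,\cdot)\not\equiv0$.
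\end{corollary}

Corollary \ref{cor} replaces the exponents $1/2$ and $7/6$ of \cite{Ngu25}, and the exponent $0$ of \cite{ZL26}, by $-1/2$. The exponent no longer depends on the class of $2k+l$ modulo $3$. The controls may be arbitrarily large in $L^2$.

The value $-1/2$ comes from scaling. The symmetry $y\mapsto\lambda^2y(\lambda^3t,\lambda x)$ of $y_t+y_{xxx}+yy_x=0$ changes a Neumann datum $u$ into $\lambda^3u(\lambda^3\cdot)$, and this preserves the norms of $\dot H^{-1/2}$ and $L^1$.

\begin{remark}
The estimate on which the proof rests, Proposition \ref{pro-crit}, is false for controls small in $H^s$ with $s<-1/2$; see Remark \ref{rem-sharp}. We do not prove that Theorem \ref{thm} itself fails for such $s$, and we do not determine the best $T_0$.
\end{remark}

We now describe the proof. In \cite{CKN24,NX25,Ngu25}, the solution is compared with the first terms of a power series expansion. In \cite{ZL26}, the starting point is that $y$ is small in $C([0,T];L^2(0,L))$. Neither is available here. We work with the flow of the vector field $y/3$, which fixes both endpoints. The state is recovered from the inverse flow through a Schwarzian derivative. This is the classical Schwarzian form of the KdV equation \cite{Wei83,OK87}, and in Lagrangian variables it becomes an equation of Harry Dym type, cf.\ \cite{Kaw85}. It corresponds to the value $1/4$ of the Lax spectral parameter, whose special role for \eqref{sys} was observed in \cite{ZL26}.

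In the first part of the proof, we show that the flow has small distortion, in an integral sense, when $\|u\|_*$ is small. We subtract a lifting of two traces at $x=L$: one is given by the control and the other is unknown. We estimate the remainder with multipliers of Kato type \cite{Kat83} at all scales, whose coercivity follows from Hardy's inequality. We then recover the unknown trace by testing against solutions of the Airy equation which decay away from $x=L$, in the spirit of the global relation of Fokas \cite{Fok97}.

In the second part, we derive \eqref{drift} from the smallness of the distortion alone. Two ideas used there appear in \cite{ZL26}: the conservation laws obtained from a solution of the Lax system, and the correction of a moment by means of a spatial primitive. Zhuo and Liu apply them at the spectral value $0$ and control the remainders with $H^2$ bounds. In Lagrangian variables the leading terms cancel exactly, so that we need no pointwise bound on the derivative of the flow.

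\subsection{Related results}

Beauchard and Marbach \cite{BM18,BM20} showed, for ordinary differential and parabolic systems, that a quadratic obstruction can disappear when the controls are assumed small only in a weaker norm. Other obstructions were obtained by Marbach \cite{Mar18} for a Burgers equation and by Nguyen \cite{Ngu23} for the KdV equation with a right Dirichlet control.

For the linear KdV equation, Neumann data in $H^s$ correspond to states in $H^{3s}$. Theorem \ref{thm} thus lies at the level of $H^{-3/2}$, below the space $H^{-1}$ in which Killip and Vi\c{s}an \cite{KV19} solved the Cauchy problem on the line. We claim no well-posedness at that level: all our solutions belong to $X_T$.

\subsection{Organization of the paper}

Section \ref{sect-flow} introduces the flow and the identities it satisfies. Section \ref{sect-crit} contains the estimate in the critical norm. Theorem \ref{thm} and Corollary \ref{cor} are proved in Section \ref{sect-proof}. The appendix contains a lemma on dyadic decompositions.

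We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $L$; in particular $C$ does not depend on $T$. A single integral without limits is taken over $(0,L)$, and $\|\cdot\|$ is the norm of $L^2(0,L)$.

\section{Properties of the flow of a trajectory}\label{sect-flow}

Let $\Xi$ be a smooth increasing diffeomorphism of $[0,L]$. We set
\[
W=\Xi-x,\qquad w=\ln\Xi_x,\qquad\cS(\Xi)=w_{xx}-\tfrac12w_x^2+\tfrac12(e^{2w}-1).
\]
The map $W\mapsto\cS(\Xi)$ is smooth from a neighborhood of $0$ in $H^3(0,L)$ into $L^2(0,L)$, and on that neighborhood
\begin{equation}\label{S-lin}
\|\cS(\Xi)-W_{xxx}-W_x\|\lesssim\|W\|_{H^3}^2.
\end{equation}

By a \emph{smooth trajectory} we mean a solution of \eqref{sys} with $T\le1$, $u\in C_c^\infty(0,T)$, and $y_0\in C_c^\infty(0,L)$, where $\|y_0\|$ is small enough for the next lemma.

\begin{lemma}\label{lem-flow}
Let $y$ be a smooth solution of \eqref{sys}, with $\|y_0\|$ smaller than a constant depending only on $L$. There is a smooth family $\Xi(t,\cdot)$, $0\le t\le T$, of increasing diffeomorphisms of $[0,L]$ such that
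\begin{equation}\label{flow}
\Xi_t+\tfrac13y\,\Xi_x=0,\qquad\cS(\Xi)=\tfrac13y,\qquad w(0,L)=0,\qquad\|W(0,\cdot)\|_{H^3}\lesssim\|y_0\|.
\end{equation}
\end{lemma}

\begin{proof}
A solution of $W'''+W'=0$ with $W(L)=W'(L)=0$ is a multiple of $1-\cos(x-L)$. This function does not vanish at $0$ since $L\notin2\pi\N_*$. Thus $W\mapsto W'''+W'$ is an isomorphism from $\{W\in H^3;\,W(0)=W(L)=W'(L)=0\}$ onto $L^2$. The inverse function theorem gives $\Xi(0,\cdot)$, which is smooth because $y_0$ is.

Set $v=y/3$. As $v$ vanishes at $0$ and $L$, the transport equation in \eqref{flow} defines diffeomorphisms of $[0,L]$, and
\begin{equation}\label{w-transport}
w_t+vw_x+v_x=0.
\end{equation}
Differentiating \eqref{w-transport} twice in $x$, we find that $Z=\cS(\Xi)$ solves
\[
Z_t+vZ_x+2v_xZ+v_x+v_{xxx}=0.
\]
By \eqref{sys}, $v$ solves the same linear transport equation, with the same initial datum. Hence $Z=v$.
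\end{proof}

Insert $v=\cS(\Xi)$ into \eqref{w-transport} and set $a(w)=\frac12(3e^{2w}-1)$. We obtain
\begin{equation}\label{w}
\left\{\begin{array}{cl}
w_t+w_{xxx}-\frac12w_x^3+a(w)w_x=0&\mbox{ in }(0,T)\times(0,L),\\[4pt]
w_{xx}=\frac12w_x^2-\frac12(e^{2w}-1)&\mbox{ for }x\in\{0,L\},\\[4pt]
w(t,L)=-\frac13\int_0^tu&\mbox{ for }t\in(0,T).
\end{array}\right.
\end{equation}
We measure the distortion of the flow, and its flux through the boundary, by the nonnegative quantities
\[
\cE(t)=\int(\cosh w-1)\,dx,\qquad\beta=\cosh w-1+\tfrac12e^{-w}w_x^2,\qquad\beta_0=\beta(\cdot,0),\quad\beta_L=\beta(\cdot,L).
\]

The next lemma gives two balance laws for $w$ relative to an arbitrary function.

\begin{lemma}\label{lem-balance}
Let $\bw$ be a smooth real function of $(t,x)$. Set $\sigma=w-\bw$ and
\begin{gather*}
P=\tfrac12(w_x^3-\sigma_x^3),\qquad Q=\bw_t+\bw_{xxx},\\
A_1=\int_0^\sigma\sinh(\nu)\,a(\nu+\bw)\,d\nu,\qquad A_2=\int_0^\sigma\cosh(\nu)\,a(\nu+\bw)\,d\nu.
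\end{gather*}
Then
\begin{align}
(\cosh\sigma)_t+\big((\cosh\sigma)_{xx}-\tfrac32\sigma_x^2\cosh\sigma+A_1\big)_x&=G_1,\label{bal1}\\
(\sinh\sigma)_t+\big((\sinh\sigma)_{xx}-\tfrac32\sigma_x^2\sinh\sigma+A_2\big)_x&=G_2,\label{bal2}
\end{align}
where
\[
G_1=(P-Q)\sinh\sigma-\bw_xA_2,\qquad G_2=(P-Q)\cosh\sigma-\bw_x\big(A_1+a(\bw)\big).
\]
If $\bw=0$ near an endpoint, the flux in \eqref{bal1} equals $-\beta$ at that endpoint. In particular,
\begin{equation}\label{E'}
\cE'=\beta_L-\beta_0.
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be $\cosh$ or $\sinh$. Since $F'''=F'$, equation \eqref{w} gives
\begin{align*}
F(\sigma)_t+\big(F(\sigma)_{xx}-\tfrac32F''(\sigma)\sigma_x^2\big)_x&=F'(\sigma)\big(\sigma_t+\sigma_{xxx}-\tfrac12\sigma_x^3\big)\\
&=F'(\sigma)\big(P-Q-a(w)w_x\big).
\end{align*}
An integration by parts in $\nu$ gives
\[
\partial_x\int_0^\sigma F'(\nu)a(\nu+\bw)\,d\nu=F'(\sigma)a(w)w_x-\bw_x\Big(F'(0)a(\bw)+\int_0^\sigma F''(\nu)a(\nu+\bw)\,d\nu\Big).
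\]
Adding the two identities, we get \eqref{bal1} and \eqref{bal2}.

If $\bw=0$, then $A_1=\frac14(e^{3w}-4e^w-e^{-w}+4)$. By the boundary condition in \eqref{w}, the flux at an endpoint is then
\[
-\tfrac12e^{-w}w_x^2-\tfrac12(e^{2w}-1)\sinh w+A_1=-\tfrac12e^{-w}w_x^2+1-\cosh w=-\beta.\qedhere
\]
\end{proof}

We will use these laws together with the function $f=2\sinh(\sigma/2)$. It satisfies
\begin{equation}\label{f}
\begin{gathered}
\cosh\sigma-1=\tfrac12f^2,\qquad f_x^2\le\sigma_x^2\cosh\sigma,\qquad|\sinh\sigma|\le|f|+f^2,\qquad e^{|\sigma|/2}\le1+|f|,\\
|A_1|\lesssim e^{2|\bw|}(f^2+f^6),\qquad|A_2|\lesssim e^{2|\bw|}(|f|+f^6).
\end{gathered}
\end{equation}

We now pass to the Lagrangian variable $\xi=\Xi(t,x)\in[0,L]$. Define $q>0$ by $q(t,\Xi(t,x))=\Xi_x(t,x)$, so that $d\xi=q\,dx$, and set
\begin{gather*}
S=q-1,\qquad M=\frac{1-q^{-2}}2,\qquad V(t,\xi)=\int_0^\xi M(t,\xi')\,d\xi',\\
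E=\frac{S^2}{2q^2},\qquad\Gamma=\frac{S^2}{2q},\qquad N=S-M.
\end{gather*}
One checks directly that
\begin{equation}\label{alg}
M=1-q^{-1}-E,\qquad\Gamma_\xi=MS_\xi,\qquad N=\Gamma+MS=2\Gamma+E\ge0,\qquad\int E\,d\xi=\cE.
\end{equation}
Since $\int q^{-1}\,d\xi=L$, it follows that $V(t,L)=-\cE(t)$. In integrals with respect to $\xi$, the function $\Psi$ is evaluated at $(t,\xi)$. We denote $\Upsilon=\Psi_t+\Psi_{t\xi\xi}$.

\begin{lemma}\label{lem-lag}
We have
\begin{equation}\label{V}
V_t+S+S_{\xi\xi}=\beta_0(t)
\end{equation}
and
\begin{equation}\label{I1}
\frac d{dt}\int V\Psi_t\,d\xi=(h_0-h_L)\beta_0+h_L'\,\cE-\int N\Upsilon\,d\xi.
\end{equation}
Moreover, if $\theta(t,\xi)$ is smooth and $\theta(\cdot,L)=0$, then
\begin{multline}\label{I2}
\frac12\frac d{dt}\int V^2\theta\,d\xi+\int N\theta_\xi\,d\xi+(\Gamma\theta)(t,0)\\
=\frac12\int V^2\theta_t\,d\xi-\int VS(\theta+\theta_{\xi\xi})\,d\xi+\beta_0\int V\theta\,d\xi-\cE(t)\,(S\theta_\xi)(t,L).
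\end{multline}
\end{lemma}

\begin{proof}
We have $\partial_x=q\partial_\xi$ and $w_x=q_\xi$. So $v=y/3=\cS(\Xi)$ reads
\[
v=qq_{\xi\xi}-\tfrac12q_\xi^2+\tfrac12(q^2-1)=q(S+S_{\xi\xi})-\tfrac12(S^2+S_\xi^2).
\]
The time derivative at fixed $\xi$ is $\partial_t+v\partial_x$. Hence \eqref{w-transport} becomes $q_t=-q^2v_\xi=-q^3(q_\xi+q_{\xi\xi\xi})$, that is,
\[
M_t+(S+S_{\xi\xi})_\xi=0.
\]
At $\xi=0$ we have $v=0$, so $S+S_{\xi\xi}=(S^2+S_\xi^2)/(2q)=\beta_0$ there. This proves \eqref{V}.

By \eqref{Psi}, we have $\int\Psi_t\,d\xi=h_0-h_L$, $\Psi_{tt}=-\Upsilon_\xi$, and $\Upsilon(\cdot,L)=h_L'$. Therefore
\[
\int V_t\Psi_t\,d\xi=(h_0-h_L)\beta_0-\int S\Upsilon\,d\xi,\qquad\int V\Psi_{tt}\,d\xi=\int M\Upsilon\,d\xi+h_L'\,\cE.
\]
The sum of these is \eqref{I1}.

To get \eqref{I2}, multiply \eqref{V} by $V\theta$. By \eqref{alg} and the boundary values of $V$ and $\theta$,
\begin{align*}
-\int V\theta S_{\xi\xi}\,d\xi&=\int\big(\Gamma_\xi\theta+V\theta_\xi S_\xi\big)\,d\xi\\
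&=-(\Gamma\theta)(t,0)-\cE(t)\,(S\theta_\xi)(t,L)-\int(\Gamma+MS)\theta_\xi\,d\xi-\int VS\theta_{\xi\xi}\,d\xi.
\end{align*}
It remains to use $\Gamma+MS=N$.
\end{proof}

\section{An estimate of the flow in the critical norm}\label{sect-crit}

This section is devoted to the key ingredient of the proof.

\begin{proposition}\label{pro-crit}
There exist $T_1,\kappa_1>0$, depending only on $L$, such that every smooth trajectory with $T\le T_1$ and $\kappa:=\|y_0\|+\|u\|_*\le\kappa_1$ satisfies
\begin{equation}\label{crit}
\sup_{[0,T]}\cE+\int_0^T\beta_0\,dt\lesssim\kappa^2.
\end{equation}
\end{proposition}

For $g\in L^2(\mR)$ and $R\in2^{\mathbb Z}$, let $g_R$ be the part of $g$ with frequencies $R\le|z|<2R$. We use the Besov norms
\[
[g]_\infty=\sup_RR^{1/6}\|g_R\|_{L^2(\mR)},\qquad[g]_1=\sum_RR^{1/6}\|g_R\|_{L^2(\mR)}.
\]
The facts we need about them are collected in Lemma \ref{lem-A}.

\begin{proof}
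We write $\rho=L-x$. The letters $r$ and $r'$ denote elements of $\{2^{-j}L;\,j\ge0\}$. For $0<\tau\le T$, we set
\[
\Omega=(0,\tau)\times(0,L),\qquad\Omega_r=\Omega\cap\{r/2<\rho\le r\}.
\]
The proof is a continuity argument in $\tau$, divided into four steps.

\medskip
\noindent\emph{Step 1: A lifting of the traces.}
Set $U=-\frac13\mathbf 1_{[0,1]}*u$. Then $U=0$ on $\mR_-$, $U=w(\cdot,L)$ on $[0,T]$, and $|\hat U|\lesssim|\hat u|/(1+|z|)$. Let $U^\sharp$ be the function with Fourier transform $|z|^{1/3}\hat U$. The definition of $\|u\|_*$ gives $[U^\sharp]_\infty\lesssim\kappa$. Bernstein's inequality gives, uniformly in $n\in\N_*$,
\[
\|U\|_{L^{2n}(\mR)}\lesssim\kappa\sum_{j\ge0}2^{-j/(2n)}\lesssim n\kappa.
\]
Summing the exponential series, we get, for $\kappa$ small,
\begin{equation}\label{expU}
\|e^{2U}-1\|_{L^2(\mR)}\lesssim\kappa.
\end{equation}

The unknown trace is $b=w_x(\cdot,L)$, which we extend by $0$ to $\mR_-$. Set
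\[
b^\tau=b\,\mathbf 1_{(0,\tau)},\qquad\eps=\eps(\tau)=\kappa+[b^\tau]_\infty.
\]
Fix $K\in C_c^\infty(1,2)$ with integral $1$, and define
\[
\bw(t,x)=\int_1^2K(\nu)\big(U(t-\rho^3\nu)-\rho\,b(t-\rho^3\nu)\big)\,d\nu.
\]
This function is smooth on $[0,T]\times[0,L]$ away from the corner $(0,L)$. It vanishes for $\rho^3\ge t$, hence for $\rho\ge1$ and for $t=0$. We use the notation of Lemma \ref{lem-balance} and \eqref{f} with this $\bw$. By construction,
\begin{equation}\label{sigmaL}
\sigma(t,L)=\sigma_x(t,L)=0\quad\mbox{ for }t>0.
\end{equation}
Moreover, with a constant $C_y$ depending on the trajectory,
\begin{equation}\label{corner}
|\sigma|\le C_y\rho,\qquad|\sigma_x|\le C_y\big(\rho+\mathbf 1_{\{t\le2\rho^3\}}\big).
\end{equation}
We use \eqref{corner} only to justify that the quantities below are finite and continuous.

In $\Omega$, we may replace $b$ by $b^\tau$ in the definition of $\bw$. The Fourier transform in $t$ of the resulting function is $\hat K(\rho^3z)\big(\hat U-\rho\,\widehat{b^\tau}\big)$. Consequently, each of $\bw_x$ and $\rho^2Q$ has a Fourier transform of the form
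\[
\mu_1(\rho^3z)\,\widehat{U^\sharp}(z)+\mu_2(\rho^3z)\,\widehat{b^\tau}(z),
\]
with $\mu_1,\mu_2$ bounded and rapidly decreasing. For $\rho^2Q$ we also have $\mu_j(Z)=O(|Z|^{2/3})$ at $0$, since $\partial_t$ and $\partial_x^3$ annihilate $1$ and $\rho$. Part (i) of Lemma \ref{lem-A} now gives, in $\Omega$ and for every $r$,
\begin{equation}\label{lift}
\rho|\bw_x|+\rho^3|Q|\lesssim\eps,\qquad\|\bw_x\|_{L^4(\Omega_r)}+\|\rho Q\|_{L^2(\Omega_r)}\lesssim\eps.
\end{equation}
Integrating the first bound from $\rho=1$, we obtain, for $\eps$ small,
\begin{equation}\label{lift2}
|\bw|\lesssim\eps|\ln\rho|,\qquad e^{2|\bw|}\lesssim\rho^{-1/4}.
\end{equation}

\medskip
\noindent\emph{Step 2: Weighted energy estimates.}
Define
\begin{align*}
\theta_r&=r^{1/2}\big(\tfrac23(\rho+r)^{-3/2}+(\rho+r)(L+r)^{-5/2}\big),\\
\omega_r&=\partial_x\theta_r=r^{1/2}\big((\rho+r)^{-5/2}-(L+r)^{-5/2}\big).
\end{align*}
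The weight $\theta_r$ is comparable to $r^{1/2}(\rho+r)^{-3/2}$, so $\theta_r\lesssim\rho^{-1}$. The weight $\omega_r$ increases with $x$, vanishes at $x=0$, and satisfies $\omega_r\le\rho^{-2}$. If $r\le L/2$, then $\omega_r\gtrsim\rho^{-2}$ on $\Omega_r$. Since $L>9$, this last property applies to every $\Omega_r$ which meets $\{\rho\le2\}$. Set
\begin{gather*}
\cD_r(t)=\int\omega_r\,\sigma_x^2\cosh\sigma\,dx,\\
X^2=X(\tau)^2=\int_0^\tau\beta_0\,dt+\sup_r\Big(\sup_{0\le t\le\tau}\int\theta_rf^2\,dx+\int_0^\tau\cD_r\,dt\Big).
\end{gather*}
In Steps 2 and 3 we assume that $\eps+X$ is smaller than a constant depending only on $L$.

We first record what $X$ controls. Let $\gamma=\frac74\omega_r/(\rho+r)$. Expand $\int\omega_r(f_x+\gamma f/\omega_r)^2\,dx\ge0$ and integrate by parts, using $\gamma(0)=0$ and $f(t,L)=0$. This gives the Hardy inequality
\begin{equation}\label{hardy}
\cD_r\ge\int\omega_rf_x^2\,dx\ge\int\Big(\gamma_x-\frac{\gamma^2}{\omega_r}\Big)f^2\,dx\ge\frac{49}{16}\,r^{1/2}\int\frac{f^2}{(\rho+r)^{9/2}}\,dx.
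\end{equation}
Therefore
\begin{equation}\label{shell}
\sup_{t\le\tau}\int_{r/2<\rho\le r}f^2\,dx\lesssim rX^2,\qquad\iint_{\Omega_r}\frac{f^2}{\rho^4}\lesssim X^2,\qquad\iint_{\Omega_r}\frac{\sigma_x^2\cosh\sigma}{\rho^2}\lesssim X^2,
\end{equation}
the last bound being restricted to $r\le L/2$. The first two bounds give $\iint_{\Omega_r}f^2\lesssim\min(Tr,r^4)X^2\le T^{1/2}r^{5/2}X^2$ and $\iint_{\Omega_r}|f|\lesssim T^{1/2}r^{5/2}X$. Summing over $r$, we find
\begin{equation}\label{low}
\iint_\Omega\rho^{-9/4}f^2\lesssim T^{1/2}X^2,\qquad\iint_\Omega\rho^{-9/4}|f|\lesssim T^{1/2}X,\qquad\sup_{t\le\tau}\int\rho^{-1/4}f^2\,dx\lesssim X^2.
\end{equation}
Since $\omega_r$ is increasing and $f(t,L)=0$, we also have
\[
\omega_r(x)^{1/2}f(t,x)^2\le2\int_x^L\omega_r^{1/2}|ff_x|\,dx'\le2\|f(t,\cdot)\|\,\cD_r(t)^{1/2}.
\]
With the last bound in \eqref{low}, this yields
\begin{equation}\label{f6}
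\iint_\Omega\omega_r\,\rho^{-1/4}f^6\lesssim X^6.
\end{equation}

We next bound the source terms. Set
\[
H=\mathbf 1_{\{\rho\le1\}}\Big(\frac\eps\rho\,\sigma_x^2\cosh\sigma+(|f|+f^2)\big(|\bw_x|^3+|Q|\big)+\eps\rho^{-5/4}(|f|+f^6)\Big).
\]
We have $|P|\lesssim|\bw_x|\sigma_x^2+|\bw_x|^3$. So \eqref{f}, \eqref{lift}, and \eqref{lift2} imply
\begin{equation}\label{G}
|G_1|\lesssim H,\qquad|G_2+Q|\lesssim H+|\bw_x|^3+\rho^{-1/4}|\bw_x|.
\end{equation}
By \eqref{lift}, the function $B=|\bw_x|^3+|Q|$ satisfies $\rho^3B\lesssim\eps$ and $\|\rho B\|_{L^2(\Omega_r)}\lesssim\eps$. From \eqref{shell}, \eqref{low}, and \eqref{f6}, we conclude that, for every $r$,
\begin{equation}\label{H}
\iint_{\Omega_r}\frac H\rho\lesssim\eps(X+X^2+X^6)\lesssim\eps X.
\end{equation}

Now multiply \eqref{bal1} by $\theta_r$ and integrate in $x$, for $t>0$. By \eqref{sigmaL}, there is no boundary term at $x=L$. At $x=0$, the flux is $-\beta_0$ and $\omega_r=0$. We obtain
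\[
\frac12\frac d{dt}\int\theta_rf^2\,dx+\frac32\cD_r+\theta_r(0)\beta_0=\frac12\int\omega_r''f^2\,dx+\frac12\omega_r'(0)f(t,0)^2+\int(\omega_rA_1+\theta_rG_1)\,dx.
\]
Here $\omega_r''=\frac{35}4r^{1/2}(\rho+r)^{-9/2}$. By \eqref{hardy}, the first term on the right is at most $\frac{10}7\cD_r$. Also, $\frac12f(t,0)^2\le\beta_0$ and $\omega_r'(0)=\frac32(L+r)^{-2}\theta_r(0)\le\frac12\theta_r(0)$. Hence
\begin{equation}\label{energy}
\frac12\frac d{dt}\int\theta_rf^2\,dx+\frac1{14}\cD_r+\frac12\theta_r(0)\beta_0\le\int\big(\omega_r|A_1|+\theta_r|G_1|\big)\,dx.
\end{equation}

We integrate \eqref{energy} in time. By \eqref{flow}, $|\sigma(0,x)|=|w(0,x)|\lesssim\kappa\rho$, so the initial value is $O(\kappa^2)$. By \eqref{f}, \eqref{lift2}, \eqref{low}, and \eqref{f6},
\[
\iint_\Omega\omega_r|A_1|\lesssim T^{1/2}X^2+X^6.
\]
By \eqref{G} and \eqref{H},
\[
\iint_\Omega\theta_r|G_1|\lesssim\eps X\sum_{r'}\frac{r'r^{1/2}}{(r'+r)^{3/2}}\lesssim\eps X.
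\]
Take the supremum over $r$, and use $r=L$ for the term with $\beta_0$. We get $X^2\lesssim\kappa^2+\eps X+T^{1/2}X^2+X^6$. For $T$ and $X$ small, this gives
\begin{equation}\label{X}
X\lesssim\eps.
\end{equation}

\medskip
\noindent\emph{Step 3: The unknown trace.}
Let $g\in C_c^\infty(0,\tau)$ be real, with $\sum_RR^{-1/6}\|g_R\|_{L^2(\mR)}\le1$. Let $\lambda(z)=(-iz)^{1/3}$ be the principal root. It is holomorphic for $\Im z>0$, and $\Re\lambda\ge\frac{\sqrt3}2|z|^{1/3}$ for $\Im z\ge0$. Define
\[
\psi(t,x)=\frac1{2\pi}\int_\mR e^{izt-\lambda(z)\rho}\,\frac{\hat g(z)}{\lambda(z)}\,dz.
\]
This function is real and smooth on $\mR\times[0,L]$, and
\[
\psi_t+\psi_{xxx}=0,\qquad\psi_x(\cdot,L)=g,\qquad[\psi(\cdot,L)]_1\lesssim1.
\]
Closing the contour in the upper half-plane shows that $\psi=0$ for $t\ge\tau$. We apply part (i) of Lemma \ref{lem-A} to $\psi(\cdot,L)$, with the multipliers $\lambda^je^{-\lambda}$. It provides numbers $n_r$ with $\sum_rn_r\lesssim1$ such that
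\begin{equation}\label{psi}
\rho^{1+j}|\partial_x^j\psi|\le n_r\ \mbox{ in }\Omega_r\quad(j=0,1,2),\qquad\|\psi\|_{L^4(\Omega_r)}\le n_r.
\end{equation}

Let $\zeta(x)$ be a smooth cut-off equal to $1$ for $\rho\le1$ and to $0$ for $\rho\ge2$. Set $\tilde\psi=\zeta\psi$ and $Y=\sinh\sigma+\bw$. By \eqref{bal2},
\[
Y_t+Y_{xxx}=\big(\tfrac32\sigma_x^2\sinh\sigma-A_2\big)_x+G_2+Q.
\]
By \eqref{sigmaL}, we have $(Y,Y_x,Y_{xx})=(U,b,w_{xx})$ at $x=L$ for $t>0$. Multiply the equation by $\tilde\psi$, integrate over $(t_0,\tau)\times(0,L)$, and let $t_0\to0$. The result is
\begin{align*}
\int_0^\tau bg\,dt={}&\int_0^\tau\big(U\psi_{xx}+w_{xx}\psi\big)(t,L)\,dt-\int(Y\tilde\psi)(0,x)\,dx-\iint_\Omega Y(\tilde\psi_t+\tilde\psi_{xxx})\\
&+\iint_\Omega\big(\tfrac32\sigma_x^2\sinh\sigma-A_2\big)\tilde\psi_x-\iint_\Omega(G_2+Q)\tilde\psi.
\end{align*}
We estimate the five terms in order, using \eqref{X}.

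The product $U\psi_{xx}(\cdot,L)$ vanishes outside $(0,\tau)$. By Parseval's identity, its integral is at most $C[U^\sharp]_\infty[\psi(\cdot,L)]_1\lesssim\kappa$ in absolute value. By \eqref{w}, $w_{xx}(\cdot,L)=\frac12b^2-\frac12(e^{2U}-1)$. Part (ii) of Lemma \ref{lem-A} and \eqref{expU} give $\int_0^\tau|w_{xx}\psi|(t,L)\,dt\lesssim\eps^2+\kappa$.

The second term is $O(\kappa)$, since $|Y(0,x)|\lesssim\kappa\rho$ and $|\psi|\lesssim1/\rho$.

The integrand of the third term is supported in $1\le\rho\le2$, where $Y=\sinh\sigma$. By \eqref{low} and \eqref{psi}, this term is $O(T^{1/2}\eps)$.

In the fourth term, $|\tilde\psi_x|\lesssim n_r\rho^{-2}$ on $\Omega_r$. By \eqref{shell}, \eqref{low}, and \eqref{f6}, this term is $O(\eps^2+T^{1/2}\eps)$.

For the last term, \eqref{G}, \eqref{H}, \eqref{lift}, \eqref{psi}, and H\"older's inequality give
\[
\iint_{\Omega_r}|G_2+Q||\tilde\psi|\lesssim n_r\Big(\eps X+\eps^3+\eps\,\|\rho^{-1/4}\|_{L^2(\Omega)}\Big)\lesssim n_r\big(\eps^2+T^{1/2}\eps\big),
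\]
and we sum over $r$.

By part (iii) of Lemma \ref{lem-A}, we have shown that $\eps\lesssim\kappa+(\eps+T^{1/2})\eps$. For $T$ and $\eps$ small, this gives $\eps\lesssim\kappa$.

\medskip
\noindent\emph{Step 4: Conclusion.}
Steps 2 and 3 provide $T_1,c_0,C_0>0$, depending only on $L$, such that for $\tau\le T\le T_1$
\[
\eps(\tau)+X(\tau)\le c_0\quad\Longrightarrow\quad\eps(\tau)+X(\tau)\le C_0\kappa.
\]
If $J\subset[0,T]$ is an interval, the Fourier transform of $b\mathbf 1_J$ is bounded by $C_y\min(|J|,1/|z|)$, so $[b\mathbf 1_J]_\infty\le C_y|J|^{1/3}$. Thus $\eps(\tau)$ is continuous and tends to $\kappa$ as $\tau\to0$. By \eqref{corner}, the bounds $\theta_r\lesssim\rho^{-1}$ and $\omega_r\le\rho^{-2}$, and dominated convergence, $X(\tau)$ is continuous, with a limit $O(\kappa)$ as $\tau\to0$. Hence $\eps(T)+X(T)\le C_0\kappa$ if $\kappa_1$ is small enough.

This contains the bound on $\int_0^T\beta_0\,dt$. Finally, the addition formula for $\sinh(w/2)$ and \eqref{lift2} give
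\[
\cosh w-1\lesssim(f^2+\bw^2)e^{|\bw|}\lesssim\big(f^2+\eps^2\ln^2\rho\big)\rho^{-1/4}.
\]
The bound on $\cE$ follows from \eqref{low}.
\end{proof}

\begin{remark}\label{rem-sharp}
Let $-1<s<-1/2$, $g\in C_c^\infty(0,1)\setminus\{0\}$, and $u_n(t)=n(\ln n)^2g'(nt)$. Then $\|u_n\|_{H^s(\mR)}=O\big(n^{s+1/2}\ln^2n\big)\to0$. Take $y_0=0$ and $n\ge1/T$. By \eqref{E'} and \eqref{w},
\[
\cE(T)+\int_0^T\beta_0\,dt=\int_0^T\beta_L\,dt\ge\frac1n\int_0^1\Big(\cosh\big(\tfrac13g(t)\ln^2n\big)-1\Big)\,dt\longrightarrow+\infty.
\]
So, for every $s<-1/2$, the left side of \eqref{crit} is unbounded on every ball of $H^s$ centered at $0$.
\end{remark}

\section{Proof of Theorem \ref{thm} and Corollary \ref{cor}}\label{sect-proof}

\subsection{Preliminaries}

For a smooth trajectory, set
\begin{gather*}
m=\|y_0\|+\|y(T,\cdot)\|,\qquad D^2=\int_0^T\cE\,dt,\qquad\delta=m+T^{1/2}D,\\
\Lambda=\sup_{[0,T]}\cE+\int_0^T(\beta_0+\beta_L)\,dt.
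\end{gather*}
By \eqref{E'},
\begin{equation}\label{Lambda}
\sup_{[0,T]}\cE\le\cE(T)+\int_0^T\beta_0\,dt\quad\mbox{ and }\quad\Lambda\le3\Big(\cE(T)+\int_0^T\beta_0\,dt\Big).
\end{equation}
In this section, double integrals are taken over $(0,T)\times(0,L)$. In the next two lemmas we assume that $m+\Lambda$ is smaller than a constant depending only on $L$.

The first lemma controls the set where $q$ is large.

\begin{lemma}\label{lem-N}
We have
\begin{equation}\label{N}
\iint N\,d\xi\,dt\lesssim D^2+\Lambda^2\quad\mbox{ and }\quad I:=\iint|S|\,d\xi\,dt\lesssim T^{1/2}D+\Lambda^2.
\end{equation}
\end{lemma}

\begin{proof}
We use Lemma \ref{lem-balance} with $\bw=0$. Thus $f=2\sinh(w/2)$ and $\|f\|^2=2\cE$. Set
\[
\omega=x(L-x),\qquad\cD=\int(\omega f_x^2+f^2)\,dx.
\]
At a given time, choose $x_0\in[L/4,3L/4]$ with $f(x_0)^2\lesssim\cE$. If $x'$ lies between $x$ and $x_0$, then $\omega(x)\le\frac43\omega(x')$. Integrating $(f^2)_x$ from $x_0$ to $x$ therefore gives
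\begin{equation}\label{GN}
\sup_x\,\omega f^4\lesssim\cE\cD.
\end{equation}
Since $(\omega\omega')'=L^2-6\omega$, we deduce that
\begin{equation}\label{f4}
L^2\int f^4\,dx=\int\big(6\omega f^4-4\omega\omega'f^3f_x\big)\,dx\lesssim\cE\cD.
\end{equation}

Multiply \eqref{bal1} by $\theta(x)=\int_0^x\omega$ and integrate. We obtain
\[
\frac12\frac d{dt}\int\theta f^2\,dx+\frac32\int\omega\,w_x^2\cosh w\,dx=\theta(L)\beta_L-\frac12\big[\omega'f^2\big]_0^L+\int(\omega A_1-f^2)\,dx.
\]
We have $f^2\le2\beta$. By \eqref{f} and \eqref{GN}, the right side is at most $C(\beta_0+\beta_L+\cE+\cE^2\cD)$. As $\cE\le\Lambda$ is small, this yields $\int_0^T\cD\,dt\lesssim\Lambda$. By \eqref{f4}, $\iint f^4\,dx\,dt\lesssim\Lambda^2$.

Now $2\Gamma\,d\xi=f^2e^w\,dx\lesssim(f^2+f^4)\,dx$ and $N=2\Gamma+E$, which proves the first bound. Next, the identity $S=S/q+S^2/q$ gives
\begin{equation}\label{Sbound}
|S|\le(2E)^{1/2}+N.
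\end{equation}
The second bound follows, since $D\le T^{1/2}$.
\end{proof}

The second lemma concerns the initial and the final time.

\begin{lemma}\label{lem-ends}
We have $\Lambda\lesssim\delta$. Moreover, for $t\in\{0,T\}$,
\begin{equation}\label{ends}
\cE(t)+\|V(t,\cdot)\|_{L^\infty}^2+\Big|\int V\Psi_t\,d\xi-\frac13\int y\Psi\,dx\Big|\lesssim\delta^2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{flow}, $\|W(0,\cdot)\|_{H^3}\lesssim m$. We first show that $W(T,\cdot)$ is also small in $H^3$. At time $T$, the relation $\cS(\Xi)=y/3$ says that $\chi=\Xi_x^{-1/2}e^{i\Xi/2}$ solves
\[
\chi''+\big(\tfrac14+\tfrac16y\big)\chi=0.
\]
With $f=2\sinh(w/2)$, we have $|e^{-w/2}-1|\le|f|$ and $|W|\le\int(|f|+f^2)\,dx$. Hence $\tilde\chi=\chi-e^{ix/2}$ satisfies $\|\tilde\chi\|\lesssim\Lambda^{1/2}$. The equation then gives
\[
\|\tilde\chi\|_{H^2}\lesssim\Lambda^{1/2}+m\big(1+\|\tilde\chi\|_{H^2}\big).
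\]
Since $\Xi_x=|\chi|^{-2}$, we get $\|W(T,\cdot)\|_{H^3}\lesssim\Lambda^{1/2}+m$.

By \eqref{alg}, $V(t,\Xi(t,x))=W(t,x)+O(\cE(t))$. Together with \eqref{S-lin}, this shows that, for $t\in\{0,T\}$,
\begin{equation}\label{VW}
\cE+\|V-W\|_{L^\infty}+\big\|W_{xxx}+W_x-\tfrac13y\big\|\lesssim\|W\|_{H^3}^2.
\end{equation}
Here $V$ and $W$ are compared at the same point of $[0,L]$.

By the proof of Lemma \ref{lem-flow}, the kernel of $\partial_x^3+\partial_x$ in $H^3\cap H^1_0$ is spanned by a single function $W_*$. Fix $\zeta\in C_c^\infty(0,L)$ with $\int\zeta=1$ and $\int W_*\zeta'\ne0$. Then
\[
\|W\|_{H^3}\lesssim\|W_{xxx}+W_x\|+\Big|\int W\zeta'\Big|\quad\mbox{ for all }W\in H^3\cap H^1_0.
\]
Testing \eqref{V} against $\zeta'$ and against $\zeta$, we get
\[
\frac d{dt}\int V\zeta'\,d\xi=-\int S(\zeta'+\zeta''')\,d\xi,\qquad\frac d{dt}\int V\zeta\,d\xi=\beta_0-\int S(\zeta+\zeta'')\,d\xi.
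\]
The first identity and \eqref{VW} give $\|W(T,\cdot)\|_{H^3}\lesssim m+I+\|W(T,\cdot)\|_{H^3}^2$. Hence $\|W(T,\cdot)\|_{H^3}\lesssim m+I$. The second identity then gives $\int_0^T\beta_0\,dt\lesssim m+I$. By \eqref{Lambda} and \eqref{N},
\[
\Lambda+\|W(0,\cdot)\|_{H^3}+\|W(T,\cdot)\|_{H^3}\lesssim m+I\lesssim\delta+\Lambda^2,
\]
and the last term can be absorbed.

Finally, $\int W\Psi_t\,dx=\int(W_{xxx}+W_x)\Psi\,dx$ by \eqref{Psi}. So \eqref{ends} follows from \eqref{VW}.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

Convergence in $L^2(0,T)$ implies convergence for $\|\cdot\|_*$, and both sides of \eqref{drift} are continuous functions of $(y_0,u)\in L^2\times L^2$. It is therefore enough to consider smooth trajectories.

By Proposition \ref{pro-crit} and \eqref{Lambda}, we have $\Lambda\lesssim\eps_0^2$ if $T_0$ and $\eps_0$ are small. If $m$ exceeds a given constant depending only on $L$, then \eqref{drift} holds with $C$ large, since both integrals are $O(m)$. We may thus assume that Lemmas \ref{lem-N} and \ref{lem-ends} apply. Denote
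\[
\Delta=\frac13\int y(T,x)\Psi(T,x)\,dx-\frac13\int y_0(x)\Psi(0,x)\,dx.
\]
We must show that $\Delta\ge-Cm^2$. Integrating \eqref{I1} in time and using \eqref{ends}, we have
\begin{equation}\label{key}
\Delta\ge\int_0^T\big((h_0-h_L)\beta_0+h_L'\,\cE\big)\,dt-\iint N\Upsilon\,d\xi\,dt-C\delta^2.
\end{equation}

\medskip
\noindent$\bullet$ \emph{Case 1: $2k+l\notin3\N_*$.}
By \eqref{h}, $h_0-h_L\ge1/2$ on $[0,T_0]$ if $T_0$ is small. From \eqref{key}, \eqref{N}, and $\Lambda\lesssim\delta\le m+D$, we get
\[
\Delta\ge\frac12\int_0^T\beta_0\,dt-C(D^2+m^2).
\]
On the other hand, \eqref{Lambda} and \eqref{ends} give
\[
D^2\le T\Big(\cE(T)+\int_0^T\beta_0\,dt\Big)\le T\int_0^T\beta_0\,dt+CT(m^2+TD^2).
\]
For $T_0$ small, these two inequalities imply $\Delta\ge-Cm^2$.

\medskip
\noindent$\bullet$ \emph{Case 2: $2k+l\in3\N_*$.}
By \eqref{h}, $h_0=h_L$ and $h_L'\ge p/2$ on $[0,T_0]$ if $T_0$ is small. So the first term on the right of \eqref{key} is at least $pD^2/2$. We use \eqref{I2} to show that the second term is smaller.

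We begin with three bounds. By \eqref{alg}, $|M|\le E+(2E)^{1/2}$, so that
\begin{equation}\label{Vinf}
\|V(t,\cdot)\|_{L^\infty}^2\lesssim\cE(t).
\end{equation}
By \eqref{Sbound}, \eqref{N}, and \eqref{Vinf},
\begin{equation}\label{VS}
\iint|VS|\,d\xi\,dt\lesssim D\Big(\iint V^2\,d\xi\,dt\Big)^{1/2}+\Lambda^{1/2}(D^2+\Lambda^2).
\end{equation}
The identity $S^2=2\Gamma(1+S)$ gives $|S|\le2\Gamma+(2\Gamma)^{1/2}$. Since $\Gamma(t,L)\le\beta_L(t)$,
\begin{equation}\label{trace}
\int_0^T\cE(t)\,|S(t,L)|\,dt\lesssim\Lambda^2+\Lambda D.
\end{equation}

Set $\cV^2=\sup_{[0,T]}\int(L-\xi)V^2\,d\xi$ and apply \eqref{I2} with $\theta=L-\xi$. The term $(\Gamma\theta)(t,0)$ is nonnegative and may be dropped. Using \eqref{N}, \eqref{ends}, and \eqref{Vinf}--\eqref{trace}, we obtain $\cV^2\lesssim\delta^2+D^2+\Lambda^2+\Lambda\cV$. Hence
\[
\cV\lesssim m+D.
\]
Splitting $(0,L)$ at $\xi=L-T^{1/2}$, and using \eqref{Vinf} on the short part, we deduce that
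\begin{equation}\label{V2}
\iint V^2\,d\xi\,dt\lesssim T^{1/2}\cV^2+T^{1/2}D^2\lesssim T^{1/2}(m+D)^2.
\end{equation}

Now take $\theta(t,\xi)=\int_0^\xi\Upsilon(t,\xi')\,d\xi'$. It vanishes at $\xi=0$. It also vanishes at $\xi=L$, because $\int\Upsilon\,d\xi=h_0-h_L=0$. In particular $|\int V\theta\,d\xi|\lesssim\cV$. Integrate \eqref{I2} over $(0,T)$ and use \eqref{ends}, \eqref{VS}, \eqref{trace}, \eqref{V2}, and $\Lambda\lesssim\delta$. We find
\begin{align*}
\Big|\iint N\Upsilon\,d\xi\,dt\Big|&\lesssim\delta^2+\big(T^{1/4}+\Lambda^{1/2}\big)(m+D)^2+\delta(m+D)\\
&\lesssim\big(T^{1/4}+\eps_0\big)D^2+mD+m^2.
\end{align*}
Returning to \eqref{key}, we conclude that
\[
\Delta\ge\Big(\frac p2-CT^{1/4}-C\eps_0\Big)D^2-CmD-Cm^2\ge-C'm^2
\]
if $T_0$ and $\eps_0$ are small. This finishes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

We have $\Phi\not\equiv0$, since $\Phi''(0)=1$. By \eqref{norms}, Theorem \ref{thm} applies when $\eps_1$ is small. It gives
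\[
(\eps-C\eps^2)\|\Phi\|^2\le\|\Psi(T,\cdot)\|\,\|y(T,\cdot)\|+C\|y(T,\cdot)\|^2.
\]
Decreasing $\eps_1$ if necessary, we obtain $\|y(T,\cdot)\|\ge c\,\eps$. \qed

\appendix
\section{A lemma on dyadic decompositions}

The notation $g_R$, $[g]_\infty$, $[g]_1$ is that of Section \ref{sect-crit}. Recall that $R\in2^{\mathbb Z}$ and $r\in\{2^{-j}L;\,j\ge0\}$.

\begin{lemma}\label{lem-A}
Let $g,b\in L^2(\mR)$ be real.

{\rm(i)} Let $|\mu(Z)|\lesssim(1+|Z|)^{-1}$ on $\mR$. For $\rho>0$, let $g^\rho$ be the function with Fourier transform $\mu(\rho^3z)\hat g(z)$. There is a function $n$ such that
\[
\sup_{\rho>0}n(\rho)\lesssim[g]_\infty,\qquad\sum_r\sup_{r/2<\rho\le r}n(\rho)\lesssim[g]_1,
\]
and
\[
\rho\|g^\rho\|_{L^\infty(\mR)}+\rho^{1/4}\|g^\rho\|_{L^4(\mR)}\lesssim n(\rho).
\]
If in addition $|\mu(Z)|\lesssim|Z|^{2/3}$, then also $\rho^{-1/2}\|g^\rho\|_{L^2(\mR)}\lesssim n(\rho)$.

{\rm(ii)} We have $\|g\|_{L^3(\mR)}\lesssim[g]_1$ and $\int_\mR b^2|g|\,dt\lesssim[b]_\infty^2[g]_1$.

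{\rm(iii)} If $b$ vanishes outside a bounded open interval $J$, then, uniformly in $J$,
\[
[b]_\infty\lesssim\sup\Big\{\Big|\int_\mR bg\,dt\Big|;\ g\in C_c^\infty(J)\mbox{ real},\ \sum_RR^{-1/6}\|g_R\|_{L^2(\mR)}\le1\Big\}.
\]
\end{lemma}

\begin{proof}
We use Bernstein's inequality $\|g_R\|_{L^\nu}\lesssim R^{1/2-1/\nu}\|g_R\|_{L^2}$, valid for $2\le\nu\le\infty$.

(i) For each $R$,
\[
\rho^{1-3/\nu}\|(g^\rho)_R\|_{L^\nu}\lesssim(\rho^3R)^{1/3-1/\nu}\Big(\sup_{R\le|z|\le2R}|\mu(\rho^3z)|\Big)R^{1/6}\|g_R\|_{L^2}.
\]
Take $\nu=\infty,4,2$ and sum over $R$. The conclusions hold with
\[
n(\rho)=\sum_R\min\big(\rho^3R,(\rho^3R)^{-1}\big)^{1/12}R^{1/6}\|g_R\|_{L^2}.
\]

(ii) The first bound is Bernstein's inequality with $\nu=3$. For the second, fix $R$ and write $b=b'+b''$, where $b'=\sum_{R'\le R}b_{R'}$. Then $\|b'\|_{L^4}\lesssim R^{1/12}[b]_\infty$ and $\|b''\|_{L^2}\lesssim R^{-1/6}[b]_\infty$. Hence
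\[
\int_\mR b^2|g_R|\,dt\lesssim[b]_\infty^2\big(R^{1/6}\|g_R\|_{L^2}+R^{-1/3}\|g_R\|_{L^\infty}\big)\lesssim[b]_\infty^2R^{1/6}\|g_R\|_{L^2}.
\]
It remains to sum over $R$.

(iii) It is classical that multiplication by $\mathbf 1_J$ is bounded on $\dot H^s(\mR)$ for $|s|<1/2$. Its norm does not depend on $J$, by translation and scaling. Fix $R$ and set $g=\mathbf 1_Jb_R$. Using $s=0$ and $s=-1/3$, we get $\|g_{R'}\|_{L^2}\lesssim\min\big(1,(R'/R)^{1/3}\big)\|b_R\|_{L^2}$. Therefore
\[
\sum_{R'}(R')^{-1/6}\|g_{R'}\|_{L^2}\lesssim R^{-1/6}\|b_R\|_{L^2},\qquad\mbox{ while }\quad\int_\mR bg\,dt=\|b_R\|_{L^2}^2.
\]
The sum on the left defines a norm which is bounded by $C(\|\cdot\|_{L^1}+\|\cdot\|_{L^2})$. So we may replace $g$ by an approximation in $L^2(J)$ which belongs to $C_c^\infty(J)$. The conclusion follows by taking the supremum over $R$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM18} K. Beauchard and F. Marbach, \emph{Quadratic obstructions to small-time local controllability for scalar-input systems}, J. Differential Equations \textbf{264} (2018), 3704--3774.

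\bibitem{BM20} K. Beauchard and F. Marbach, \emph{Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations}, J. Math. Pures Appl. \textbf{136} (2020), 22--91.

\bibitem{BSZ03} J. L. Bona, S.-M. Sun, and B.-Y. Zhang, \emph{A nonhomogeneous boundary-value problem for the Korteweg--de Vries equation posed on a finite domain}, Comm. Partial Differential Equations \textbf{28} (2003), 1391--1436.

\bibitem{Cer07} E. Cerpa, \emph{Exact controllability of a nonlinear Korteweg--de Vries equation on a critical spatial domain}, SIAM J. Control Optim. \textbf{46} (2007), 877--899.

\bibitem{CC09} E. Cerpa and E. Cr\'epeau, \emph{Boundary controllability for the nonlinear Korteweg--de Vries equation on any critical domain}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{26} (2009), 457--475.

\bibitem{CC04} J.-M. Coron and E. Cr\'epeau, \emph{Exact boundary controllability of a nonlinear KdV equation with critical lengths}, J. Eur. Math. Soc. \textbf{6} (2004), 367--398.

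\bibitem{CKN24} J.-M. Coron, A. Koenig, and H.-M. Nguyen, \emph{On the small-time local controllability of a KdV system for critical lengths}, J. Eur. Math. Soc. \textbf{26} (2024), 1193--1253.

\bibitem{Fok97} A. S. Fokas, \emph{A unified transform method for solving linear and certain nonlinear PDEs}, Proc. Roy. Soc. London Ser. A \textbf{453} (1997), 1411--1443.

\bibitem{Kat83} T. Kato, \emph{On the Cauchy problem for the (generalized) Korteweg--de Vries equation}, Studies in Applied Mathematics, Adv. Math. Suppl. Stud. 8, Academic Press, 1983, 93--128.

\bibitem{Kaw85} S. Kawamoto, \emph{An exact transformation from the Harry Dym equation to the modified KdV equation}, J. Phys. Soc. Japan \textbf{54} (1985), 2055--2056.

\bibitem{KV19} R. Killip and M. Vi\c{s}an, \emph{KdV is well-posed in $H^{-1}$}, Ann. of Math. \textbf{190} (2019), 249--305.

\bibitem{Mar18} F. Marbach, \emph{An obstruction to small-time local null controllability for a viscous Burgers' equation}, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{51} (2018), 1129--1177.

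\bibitem{Ngu23} H.-M. Nguyen, \emph{Local controllability of the Korteweg--de Vries equation with the right Dirichlet control}, arXiv:2302.06237.

\bibitem{Ngu25} H.-M. Nguyen, \emph{Local controllability in finite time and the controllable time of the Korteweg--de Vries equation using the right Neumann controls}, arXiv preprint, December 2025.

\bibitem{NX25} J. Niu and S. Xiang, \emph{Small-time local controllability of a KdV system for all critical lengths}, arXiv:2501.13640.

\bibitem{OK87} V. Yu. Ovsienko and B. A. Khesin, \emph{Korteweg--de Vries superequation as an Euler equation}, Funct. Anal. Appl. \textbf{21} (1987), 329--331.

\bibitem{Ros97} L. Rosier, \emph{Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain}, ESAIM Control Optim. Calc. Var. \textbf{2} (1997), 33--55.

\bibitem{Wei83} J. Weiss, \emph{The Painlev\'e property for partial differential equations. II: B\"acklund transformation, Lax pairs, and the Schwarzian derivative}, J. Math. Phys. \textbf{24} (1983), 1405--1413.

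\bibitem{ZL26} Y. Zhuo and Z. Liu, \emph{Obstructions to local null controllability of the KdV equation at all critical lengths}, arXiv:2612.11055.

\end{thebibliography}

\end{document}
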